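# A Direct Convergence Proof for Secure and Private Over-the-Air Federated Learning with Smooth Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main convergence theorem for secure and private over-the-air federated learning (SP-OTA-FL), due to Yan *et al.*, bounds the optimality gap for a $\theta$-smooth, strongly convex loss and a learning rate of at most $1/\theta$. The usual proof of such a bound combines two auxiliary results, an inexact descent lemma and the Polyak–Łojasiewicz (PL) inequality. We give a proof that invokes neither and keeps the same constants. After rescaling, smoothness and strong convexity involve the same quadratic function with opposite signs, so one addition gives the required recursion. The same recursion gives the non-convex theorem for smooth losses that are bounded below, under the same learning rate condition. The saving lies in the intermediate steps: the assumptions are applied at the same points as in the classical proof.**

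***Index Terms*—Federated learning (FL), over-the-air computation, inexact gradient descent, convergence analysis.**

## I. Introduction

In over-the-air federated learning (FL), edge devices transmit their gradients at the same time, and a base station (BS) updates the model from the superposed signal. Fading, noise and partial participation make this update inexact. Jamming, introduced for privacy and security, adds further error. System design therefore needs a bound that converts aggregation error into learning performance.

For the SP-OTA-FL framework, Yan *et al.* [1] established such a bound for strongly convex losses [1, Theorem 1], with a companion for non-convex losses [1, Theorem 2]. These results supply the objective of their scheduling and transmission designs. Their proof expands the smoothness bound in the gradient and its error, and controls the cross term by Young's inequality. It then applies the Polyak–Łojasiewicz (PL) inequality [2], [3] and sums a geometric series.

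The underlying estimate is known in optimization. The closest work, and the simplest earlier proof we know, is that of Friedlander and Schmidt [4, Lemma 2.1]. They derive an inexact descent inequality, obtain the PL inequality by minimizing both sides of the strong convexity inequality, and substitute one result into the other. The authors of [5] combined a descent lemma with the PL inequality for biased stochastic gradients. The recent survey [6] also treats strongly convex losses through the PL condition. This route passes through the squared gradient norm, which appears neither in the two assumptions nor in the optimality gap bound.

### A. Contributions

This paper goes directly from the assumptions to the recursion. Its contributions are the following.

- ***Direct proof of the optimality gap bound.*** For a $\theta$-smooth, $\rho$-strongly convex loss and a learning rate $0<\tau\le1/\theta$, we prove [1, Theorem 1] with its original constants. The key step takes three displayed lines, (13)–(15), and relies on no external result.
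- ***One recursion for both settings.*** Setting $\rho=0$ removes the convexity assumption from the same recursion. This gives [1, Theorem 2] for smooth losses that are bounded below, again with $\tau\le1/\theta$.

The general techniques are borrowed. Writing a proof as a weighted sum of assumptions with a square left over is standard in performance estimation [7], and the simplification of such proofs is studied in [8]. Our argument amounts to comparing the actual step with a step toward the minimizer, an idea used by Nesterov [9]. Section IV states what is and is not gained over [4].

## II. System Model and Preliminaries

This section recalls the model of [1] and the quantities in its theorems. All norms are Euclidean.

### A. SP-OTA-FL framework

A BS and $N$ devices minimize

$$
L(\boldsymbol m)=\frac1N\sum_{n=1}^N L_n(\boldsymbol m),\qquad \boldsymbol m\in\mathbb R^d, \tag{1}
$$

where each $L_n$ is differentiable and $L^*=\inf L>-\infty$. In round $t$, device $n$ has the gradient $\boldsymbol g_n^t=\nabla L_n(\boldsymbol m^t)$. Its direction is $\boldsymbol u_n^t=\boldsymbol g_n^t/\|\boldsymbol g_n^t\|$, taken to be zero if $\boldsymbol g_n^t=\boldsymbol 0$.

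A nonempty set $\mathcal K^t$ of learners transmits these directions, and a disjoint set $\mathcal J^t$ of jammers transmits noise. The BS forms the estimate

$$
\boldsymbol g_{esti}^t=\frac{1}{|\mathcal K^t|\varphi^t}\Big(\sum_{n\in\mathcal K^t}h_{n,B}^t\sqrt{\eta_nP_n}\,\boldsymbol u_n^t+\sum_{n\in\mathcal J^t}h_{n,B}^t\sqrt{P_n}\,\boldsymbol e_n^t+\boldsymbol r_B^t\Big). \tag{2}
$$

Here $h_{n,B}^t$ is the channel gain, $P_n$ the power limit, $\eta_n\in[0,1]$ the power scaling factor, and $\varphi^t>0$ the post-processing factor. The noise vectors $\boldsymbol e_n^t\sim\mathcal N(\boldsymbol 0,\mathbf I_d/d)$ and $\boldsymbol r_B^t\sim\mathcal N(\boldsymbol 0,\sigma_B^2\mathbf I_d/d)$ are independent of one another and of the model, channels and design of round $t$. The update is

$$
\boldsymbol m^{t+1}=\boldsymbol m^t-\tau\boldsymbol g_{esti}^t. \tag{3}
$$

### B. Error measures

Let $\boldsymbol g_{ave}^t=|\mathcal K^t|^{-1}\sum_{n\in\mathcal K^t}\boldsymbol g_n^t$. The communication and device scheduling errors are

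$$
\Delta\boldsymbol g_{com}^t=\boldsymbol g_{esti}^t-\boldsymbol g_{ave}^t,\qquad
\Delta\boldsymbol g_{ds}^t=\boldsymbol g_{ave}^t-\nabla L(\boldsymbol m^t). \tag{4}
$$

Write $\delta_t=L(\boldsymbol m^t)-L^*\ge0$. For $T\ge1$ rounds, define

$$
\Gamma=\mathbb E[\delta_0],\qquad
\Lambda=\max_{0\le t<T}\mathbb E\big[\|\Delta\boldsymbol g_{com}^t\|^2+\|\Delta\boldsymbol g_{ds}^t\|^2\big]. \tag{5}
$$

These are the constants of [1], and we take both to be finite.

## III. Theoretical Analysis

In this section, we state one recursion and deduce both convergence theorems from it. We then bound $\Lambda$ in terms of the system parameters.

### A. Convergence analysis

**Assumption 1.** *$L$ is $\theta$-smooth with $\theta>0$: for all $\boldsymbol x,\boldsymbol y$,*

$$
L(\boldsymbol y)-L(\boldsymbol x)\le\langle\nabla L(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\theta2\|\boldsymbol y-\boldsymbol x\|^2. \tag{6}
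$$

**Assumption 2** (convex setting only)**.** *$L$ is $\rho$-strongly convex with $\rho>0$ and minimizer $\boldsymbol m^*$: for all $\boldsymbol x,\boldsymbol y$,*

$$
L(\boldsymbol y)-L(\boldsymbol x)\ge\langle\nabla L(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\rho2\|\boldsymbol y-\boldsymbol x\|^2. \tag{7}
$$

In [1], these conditions are imposed on every $L_n$, which implies them for $L$ by averaging.

Under Assumption 2, let $\boldsymbol v^t=\rho(\boldsymbol m^t-\boldsymbol m^*)$. In the non-convex setting, where (7) is not assumed, let $\rho=0$ and $\boldsymbol v^t=\boldsymbol 0$.

**Lemma 1.** *Let Assumption 1 hold and $0<\tau\le1/\theta$. In either setting, for $0\le t<T$,*

$$
\mathbb E[\delta_{t+1}]+\frac\tau2\mathbb E\big[\|\nabla L(\boldsymbol m^t)-\boldsymbol v^t\|^2\big]\le(1-\rho\tau)\mathbb E[\delta_t]+\tau\Lambda. \tag{8}
$$

*Proof:* See Appendix A. ■

*1) Convex setting:* Discarding the square in (8) gives the main theorem.

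**Theorem 1** ([1, Theorem 1])**.** *Under Assumptions 1 and 2, with $0<\tau\le1/\theta$,*

$$
\mathbb E\big[L(\boldsymbol m^T)-L(\boldsymbol m^*)\big]\le(1-\rho\tau)^T\Gamma+\frac{1-(1-\rho\tau)^T}{\rho}\Lambda. \tag{9}
$$

*Proof:* See Appendix B. ■

*2) Non-convex setting:* Here the square in (8) is the squared gradient norm, so we keep it.

**Theorem 2** ([1, Theorem 2])**.** *Under Assumption 1, with $0<\tau\le1/\theta$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla L(\boldsymbol m^t)\|^2\big]\le\frac{2\Gamma}{\tau T}+2\Lambda. \tag{10}
$$

*Proof:* See Appendix C. ■

The condition $\tau\le1/\theta$ is not repeated in the statement of [1, Theorem 2], but its proof uses it in step (a) of [1, (45)]. Both theorems allow errors that are biased and dependent across rounds. Both remain valid if $\Lambda$ is replaced by an upper bound.

### B. Aggregation error analysis

The designs in [1] use explicit bounds on the two terms of $\Lambda$. Theorems 1 and 2 do not depend on these bounds, but we prove them so that the explicit form of the results is also covered.

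**Lemma 2.** *The communication error satisfies*

$$
\mathbb E\big[\|\Delta\boldsymbol g_{com}^t\|^2\big]\le\mathbb E\Bigg[\frac1{|\mathcal K^t|}\sum_{n\in\mathcal K^t}\Big(\frac{h_{n,B}^t\sqrt{\eta_nP_n}}{\varphi^t}-\|\boldsymbol g_n^t\|\Big)^2+\frac{\sum_{n\in\mathcal J^t}(h_{n,B}^t)^2P_n+\sigma_B^2}{(|\mathcal K^t|\varphi^t)^2}\Bigg]. \tag{11}
$$

*If $\mathbb E[\|\boldsymbol g_n^t\|^2\mid\mathcal K^t]\le G^2$ for every $n$, then*

$$
\mathbb E\big[\|\Delta\boldsymbol g_{ds}^t\|^2\big]\le4G^2\,\mathbb E\Big[\Big(1-\frac{|\mathcal K^t|}{N}\Big)^2\Big]. \tag{12}
$$

*Proof:* See Appendix D. ■

**Remark 1.** These are [1, (13) and (14)], with expectations written on the right because the gradients and the design may be random. For a deterministic schedule, the hypothesis of (12) is $\mathbb E[\|\boldsymbol g_n^t\|^2]\le G^2$. This agrees with the wording of [1, Assumption 1], although the formula there omits the squares.

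The squares are needed. Take $N=2$, $L_1(m)=m^2/2$, $L_2(m)=m^2$ and $\mathcal K^0=\{1\}$. Let $m^0=1/p$ with probability $p$, and $m^0=0$ otherwise. Then $\mathbb E|g_n^0|\le2$, whereas $\mathbb E|\Delta g_{ds}^0|^2=1/(4p)$ is unbounded as $p\to0$.

## IV. Comparison with Earlier Proofs

Table I lists the steps that lead from (6) and (7) to the one-round contraction.

**TABLE I: Steps leading to the one-round contraction**

| Step | Proof in [1] | Proof in [4] | This paper |
|---|---|---|---|
| Expansion in the gradient and its error | Yes | Yes | No |
| Young's inequality on their cross term | Yes | No | No |
| Separate inexact descent inequality | Yes | Yes | No |
| PL inequality | Quoted | Derived by minimization | Not invoked |
| Final step | Combine the two auxiliary results | Combine the two auxiliary results | Add the two assumptions and collect squares |

The gain over [4] is a shorter derivation rather than a different mechanism. Both proofs apply (6) and (7) at the same points, and completing the square in (14) alone would give the PL inequality. Adding first makes that separate derivation unnecessary, and it leaves the term that proves Theorem 2. The PL route has the advantage of covering non-convex PL losses, which lie outside Theorem 1.

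Our proof uses each assumption once per round, and neither can be omitted. To see this, take $L(m)=\lambda m^2/2$ with exact gradients, so that $\Lambda=0$ and $\delta_1=(1-\lambda\tau)^2\delta_0$. If $0<\lambda<\rho/2$, then (6) holds but (9) fails. If $\lambda>2/\tau$, then (7) holds but (9) fails.

The error floor $\Lambda/\rho$ is also exact in the worst case. Take $N=2$, $L_1(m)=\rho(m-1)^2/2$, $L_2(m)=\rho(m+1)^2/2$ and $m^0=2$. Let $\mathcal K^t=\{1\}$, $\mathcal J^t=\varnothing$ and $\eta_1=\sigma_B=0$. The model never moves, and both errors in (4) equal $-\rho$. Hence $\Gamma=\Lambda/\rho=2\rho$, and (9) is an equality for every $T$.

## V. Conclusion

For smooth losses that are bounded below and learning rates of at most $1/\theta$, both convergence theorems of SP-OTA-FL follow from one recursion. In the strongly convex setting, this recursion comes from adding the two assumptions, with no separate descent lemma or PL inequality. The non-convex theorem is its case $\rho=0$.

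## Appendix A: Proof of Lemma 1

Write $\boldsymbol a=\nabla L(\boldsymbol m^t)$, $\boldsymbol g=\boldsymbol g_{esti}^t$ and $\boldsymbol v=\boldsymbol v^t$, and take $\boldsymbol x=\boldsymbol m^t$. Inequality (6) at $\boldsymbol y=\boldsymbol m^{t+1}$, with $\theta\tau\le1$, gives

$$
\delta_{t+1}-\delta_t\le\frac\tau2\big(\|\boldsymbol g\|^2-2\langle\boldsymbol a,\boldsymbol g\rangle\big). \tag{13}
$$

Inequality (7) at $\boldsymbol y=\boldsymbol m^*$, multiplied by $-\rho\tau$, is

$$
\rho\tau\,\delta_t\le-\frac\tau2\big(\|\boldsymbol v\|^2-2\langle\boldsymbol a,\boldsymbol v\rangle\big). \tag{14}
$$

In the non-convex setting, (14) reads $0\le0$. Adding the two lines gives

$$
\delta_{t+1}-(1-\rho\tau)\delta_t\le\frac\tau2\big(\|\boldsymbol g-\boldsymbol a\|^2-\|\boldsymbol v-\boldsymbol a\|^2\big). \tag{15}
$$

By (4), $\|\boldsymbol g-\boldsymbol a\|^2\le2\|\Delta\boldsymbol g_{com}^t\|^2+2\|\Delta\boldsymbol g_{ds}^t\|^2$, which has expectation at most $2\Lambda$. Taking expectations, which are finite by induction on $t$, gives (8). ■

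## Appendix B: Proof of Theorem 1

Comparing (6) and (7) shows that $\rho\le\theta$, so $1-\rho\tau\ge0$. Drop the square in (8) and subtract the fixed point $\Lambda/\rho$, a standard step also used in [10]:

$$
\mathbb E[\delta_{t+1}]-\frac\Lambda\rho\le(1-\rho\tau)\Big(\mathbb E[\delta_t]-\frac\Lambda\rho\Big).
$$

Hence $\mathbb E[\delta_T]-\Lambda/\rho\le(1-\rho\tau)^T(\Gamma-\Lambda/\rho)$, which is (9). ■

## Appendix C: Proof of Theorem 2

Sum (8) over $0\le t<T$ with $\rho=0$ and $\boldsymbol v^t=\boldsymbol 0$:

$$
\mathbb E[\delta_T]+\frac\tau2\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla L(\boldsymbol m^t)\|^2\big]\le\Gamma+T\tau\Lambda.
$$

Drop $\mathbb E[\delta_T]\ge0$ and divide by $\tau T/2$. ■

## Appendix D: Proof of Lemma 2

The decompositions below are those of [1, Appendix C]. The second also appears in [4, Section 3]. Let $K=|\mathcal K^t|$. By (2) and (4),

$$
\Delta\boldsymbol g_{com}^t=\frac1K\sum_{n\in\mathcal K^t}\Big(\frac{h_{n,B}^t\sqrt{\eta_nP_n}}{\varphi^t}-\|\boldsymbol g_n^t\|\Big)\boldsymbol u_n^t+\frac{\sum_{n\in\mathcal J^t}h_{n,B}^t\sqrt{P_n}\,\boldsymbol e_n^t+\boldsymbol r_B^t}{K\varphi^t}.
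$$

Condition on the model, channels and design of round $t$. The first term is then fixed and the second has mean zero, so their mean squares add. Convexity of $\|\cdot\|^2$ and $\|\boldsymbol u_n^t\|\le1$ bound the first mean square by the first term inside the expectation in (11). By independence, the second mean square equals the second term. Taking expectations proves (11).

Next, $\Delta\boldsymbol g_{ds}^t=\sum_nw_n\boldsymbol g_n^t$, where $w_n=1/K-1/N$ for $n\in\mathcal K^t$ and $w_n=-1/N$ otherwise. Thus $W=\sum_n|w_n|=2(1-K/N)$. The Cauchy–Schwarz inequality gives

$$
\|\Delta\boldsymbol g_{ds}^t\|^2\le W\sum_n|w_n|\,\|\boldsymbol g_n^t\|^2 .
$$

Given $\mathcal K^t$, the right side has expectation at most $W^2G^2$, which proves (12). ■
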